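# A DIRECT PROOF OF THE RULE EXTRACTION THEOREM FOR MONOTONIC GNNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monotonic Graph Neural Networks (MGNNs) transform knowledge graphs in a way that can be described exactly by logical rules. Tena Cucala et al. (2022) proved that each MGNN is equivalent to a Datalog program of tree-like rules, whose depth and branching are bounded in terms of the network's depth and dimension. We give a simpler proof of this theorem, with the same bounds and no further assumptions. We grow a rule body by one round of leaves per layer, and we show that the rule is sound on all datasets by proving one inequality by induction. The argument needs no auxiliary lemmas. Preservation under homomorphisms and the test for rule soundness, on which the original proof depends, follow as corollaries.

## 1 INTRODUCTION

A knowledge graph is a set of facts about entities and their relationships, and tasks such as graph completion require deriving new facts from it. One way of doing so is to write rules in Datalog (Abiteboul et al., 1995). For example, rule $\mathit{Recheck}(x) \leftarrow \mathit{Cites}(x,y) \wedge \mathit{Retracted}(y)$ flags each article that cites a retracted one. Another way is to train a Graph Neural Network (GNN). This saves the effort of writing rules, but a network does not state the reasons for its predictions.

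Tena Cucala et al. (2022) reconciled the two approaches by introducing *monotonic* GNNs (MGNNs). Their main result, Theorem 10, says that an MGNN with $L$ layers and dimension $k$ derives the same facts as a program of tree-like rules in which a variable at depth $d$ has at most $3k(L-d)$ children. Their proof builds a rule for each prediction, turns the rule's body into a dataset, and shows that the network recomputes the relevant feature vectors exactly on that dataset. A separate analysis of homomorphisms then transfers the prediction to all other datasets where the body matches.

The contribution of this paper is a self-contained proof of the same theorem that needs neither the exact recomputation nor the transfer. We keep the idea of Tena Cucala et al. (2022) that one neighbour suffices to account for each coordinate of each maximum. We show that a match of these neighbours in *any* dataset directly gives lower bounds on the features computed there, and that lower bounds are all that the theorem requires.

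Sections 2 and 3 state the result, Sections 4 and 5 compare the argument with earlier ones, and Appendix A contains the complete proofs.

## 2 THE MGNN TRANSFORMATION OF DATASETS

We first recall the model of Tena Cucala et al. (2022). We fix predicates $Q_1,\dots,Q_\delta$, each unary or binary, and colours $\mathsf{Col}=\{c_1,c_2,c_3,c_4\}$. An *atom* has the form $Q_i(s)$, where $s$ is one constant or variable, or an ordered pair of these, according to the arity of $Q_i$. A *fact* is an atom without variables, and a *dataset* is a finite set of facts. We identify a conjunction with its set of atoms.

The nodes of the *primal graph* of a set of atoms are the constants and variables occurring in it. Two nodes, possibly equal, are adjacent if they are the two arguments of one of its binary atoms, in either order.

**Definition 1.** *Let $\Gamma$ be a finite undirected graph, possibly with self-loops, and let $\sim$ be its adjacency relation. Set $V(\Gamma)$ consists of all nodes $a$ of $\Gamma$ and all ordered pairs $(a,b)$ with $a\sim b$. The set $N_c^\Gamma(s)$ of $c$-neighbours of $s\in V(\Gamma)$ is given by the following table.*

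| $s$ | $c_1$ | $c_2$ | $c_3$ | $c_4$ |
|---|---|---|---|---|
| $a$ | $\{(a,b) : b\sim a\}$ | $\{(b,a) : b\sim a\}$ | $\emptyset$ | $\{b : b\sim a\}$ |
| $(a,b)$ | $\{a\}$ | $\{b\}$ | $\{(b,a)\}$ | $\emptyset$ |

*When $\Gamma$ is the primal graph of a dataset $D$, we write $V(D)$ and $N_c^D$. The* encoding *of $D$ is this coloured graph, with each $s\in V(D)$ labelled by the vector $\lambda_D^0(s)\in\{0,1\}^\delta$ whose $i$-th coordinate is $1$ exactly when $Q_i(s)$ is a fact of $D$.*

This is the original encoding, with $a$ and $(a,b)$ written for vertices $v_a$ and $v_{a,b}$. For $h$ a mapping of nodes, let $sh$ be the result of applying $h$ to each component of $s$. If $h$ maps $\Gamma$ to $\Gamma'$ and preserves adjacency, then it maps $V(\Gamma)$ into $V(\Gamma')$, and the table shows that

$$t\in N_c^\Gamma(s)\quad\text{implies}\quad th\in N_c^{\Gamma'}(sh). \tag{1}$$

Maxima, inequalities, and scalar functions apply to vectors coordinate-wise. As usual, the maximum of the empty set is zero; this convention is implicit in the original paper and explicit in its sequel (Tena Cucala et al., 2023, Definition 5).

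**Definition 2.** *An* MGNN *$\mathcal M$ with $L\ge1$ layers has positive widths $\delta_0,\dots,\delta_L$ with $\delta_0=\delta_L=\delta$, and its* dimension *is $k=\max\{\delta_0,\dots,\delta_{L-1}\}$. Layer $\ell$ has nonnegative $\delta_\ell\times\delta_{\ell-1}$ matrices $\mathbf A^\ell$ and $\mathbf B_c^\ell$ for $c\in\mathsf{Col}$, and a bias $\mathbf b^\ell\in\mathbb R^{\delta_\ell}$. The network also has nondecreasing functions $\sigma:\mathbb R\to\mathbb R_{\ge0}$ and $\mathsf{cls}:\mathbb R_{\ge0}\to\{0,1\}$. On a dataset $D$, it computes the following for $1\le\ell\le L$ and $s\in V(D)$:*

$$\mathbf m^{\ell-1}_{D,c}(s)=\max\{\lambda_D^{\ell-1}(t) : t\in N_c^D(s)\}, \tag{2}$$

$$\lambda_D^\ell(s)=\sigma\Big(\mathbf A^\ell\,\lambda_D^{\ell-1}(s)+\sum_{c\in\mathsf{Col}}\mathbf B_c^\ell\,\mathbf m^{\ell-1}_{D,c}(s)+\mathbf b^\ell\Big). \tag{3}$$

Thus, all features are nonnegative, and the right-hand side of (3) is nondecreasing in $\lambda_D^{\ell-1}(s)$ and in each $\mathbf m^{\ell-1}_{D,c}(s)$. We shall use nothing else about (3).

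**Definition 3.** *Dataset $T_{\mathcal M}(D)$ consists of all facts $Q_i(s)$ such that $s\in V(D)$ fits the arity of $Q_i$ and $\mathsf{cls}(\lambda_D^L(s)_i)=1$.*

## 3 AN EQUIVALENT PROGRAM OF TREE-LIKE RULES

We next describe the rules that characterise $T_{\mathcal M}$. A *rule* $r$ has the form $H\leftarrow C$, where $H$ is an atom and $C$ is a conjunction of atoms that mentions all variables of $H$. Dataset $T_r(D)$ consists of the facts $H\mu$ for all substitutions $\mu$ of constants for variables such that $C\mu\subseteq D$. A *program* $\mathcal P$ is a finite set of rules, and $T_{\mathcal P}(D)=\bigcup_{r\in\mathcal P}T_r(D)$. Operator $T_{\mathcal M}$ *captures* $r$ if $T_r(E)\subseteq T_{\mathcal M}(E)$ for all datasets $E$.

**Definition 4.** *A constant-free conjunction is $(f,L)$*-tree-like for *$x$ if it is empty, or if its primal graph is a tree that can be rooted at $x$ so that each node has depth $d\le L$ and at most $f(L-d)$ children. A rule is $(f,L)$*-tree-like *if it has one of the forms*

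$$Q(x)\leftarrow C_x \qquad\text{or}\qquad Q(x,y)\leftarrow C_x\wedge B_{x,y}\wedge C_y.$$

*Here, $C_x$ and $C_y$ share no variables and are $(f,L)$-tree-like for $x$ and $y$, respectively, and $B_{x,y}$ consists of one or more atoms with arguments $(x,y)$ or $(y,x)$.*

*For $\mathcal M$ an MGNN with $L$ layers and dimension $k$, program $\mathcal P_{\mathcal M}$ consists of the $(3k,L)$-tree-like rules captured by $T_{\mathcal M}$, taken up to variable renaming.*

Depth and branching are bounded, so $\mathcal P_{\mathcal M}$ is finite. The following is Theorem 10 of Tena Cucala et al. (2022).

**Theorem 5.** *Each MGNN $\mathcal M$ and each dataset $D$ satisfy $T_{\mathcal M}(D)=T_{\mathcal P_{\mathcal M}}(D)$.*

Intuitively, suppose that a tree of variables is mapped both into $D$ and into another dataset $E$, and that we want the layer-$\ell$ features along the tree to be at least as large in $E$ as in $D$. It suffices to have the same at layer $\ell-1$ on a larger tree, in which each variable has received up to $3k$ new leaves standing for the neighbours that attain its maxima in $D$. Starting from a predicted fact and repeating this step, we reach layer $0$. There, 'at least as large' just means that certain facts hold in $E$, which is what a rule body expresses.

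The two results that originally preceded the theorem now follow from it. A *homomorphism* from $D$ to $E$ is a mapping $h$ of constants such that $Dh\subseteq E$.

**Corollary 6.** *Let $\mathcal M$ be an MGNN.*

1. *Each homomorphism from $D$ to $E$ is a homomorphism from $T_{\mathcal M}(D)$ to $T_{\mathcal M}(E)$.*
2. *Let $H\leftarrow C$ be a constant-free rule, and let $\iota$ map its variables to distinct constants. Then $T_{\mathcal M}$ captures the rule if and only if $H\iota\in T_{\mathcal M}(C\iota)$.*

Hence, $\mathcal P_{\mathcal M}$ can be extracted by running $\mathcal M$ once for each of the finitely many candidate rules.

## 4 COMPARISON WITH THE ORIGINAL PROOF

Table 1 lists what each proof needs. Its middle column uses the numbering and notation of Tena Cucala et al. (2022).

| | Original proof | Appendix A.1 |
|---|---|---|
| Auxiliary results | Lemma A2, Theorem 8, Proposition 7 | none |
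| Inductions comparing features | two | one |
| Objects built besides the rule and its match in $D$ | dataset $D_C$ and its encoding, vertex levels, mappings $\xi$ and $M_c$ | nested trees |
| Properties tracked in the construction | P1–P4, R1, R2 | preservation of adjacency, and (4) |

Table 1: Ingredients of the two proofs

**One inequality suffices.** To reproduce features exactly on the rule body, the original proof checks both that no maximum is lost (R1) and that none is exceeded (R2). The resulting equality is then weakened to an inequality by Lemma A2, which has its own induction. We prove that final inequality directly. This removes R2, the run of the network on the rule body, and all three auxiliary results.

**Each round concerns one layer.** The original construction visits each variable once and selects neighbours for all of its remaining layers together, keeping a level for each vertex of the body's encoding. We instead extend *all* current variables in every round. The vertices relevant to layer $\ell$ are then just the nodes and adjacent pairs of one tree $\tau_\ell$, and the bound $3k(L-d)$ is obtained by counting rounds.

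The same count shows that our rule has at most $2(3k+1)^L$ variables. In comparison, Definition 4 allows a tree to have $(3k)^L L!$ leaves.

## 5 RELATED WORK

*Datalog characterisations of GNNs* are the closest work. Besides the model and the theorem, we take from Tena Cucala et al. (2022) the plan of building one rule per prediction from maximising neighbours. Analogous results were later obtained for a canonical encoding without pair vertices (Tena Cucala et al., 2023, Theorem 13) and for decoders based on scoring functions (Morris et al., 2025). These concern other transformations and other classes of rules. The former work has a journal version (Tena Cucala et al., AIJ), whose proofs we have not examined.

*Explanations of individual predictions* have also been extracted in practice (Tena Cucala & Cuenca Grau, 2024). As we recall, software from this line of work likewise moves from the last layer to the first, adding a variable per colour and coordinate. We therefore claim no priority for the construction as an algorithm, or for its size; our contribution is the direct proof built on it.

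*Modal logic* offers another route to equivalence results. GNNs with max aggregation are invariant under bounded bisimulation, so they can be described by characteristic formulas; see the survey by Kuusisto & Lutz (2026). Wałęga & Cuenca Grau (2026a;b) show that monotonic max GNNs correspond to existential-positive modal logic, using invariance under unravelling and preservation under homomorphisms.

Those two properties alone do not give the branching bound of Theorem 5. For example, let $n$ be even, let $S$ range over the $n/2$-element subsets of $\{1,\dots,n\}$, and consider the rule

$$Q(x)\leftarrow\bigwedge_S\Big(R(x,y_S)\wedge\bigwedge_{i\in S}A_i(y_S)\Big).$$

It has depth one, and its consequences are preserved under homomorphisms. Each equivalent tree-like program contains a rule whose body maps homomorphically to and from this body, fixing $x$. Since the sets $S$ are pairwise incomparable, $x$ has at least $\binom{n}{n/2}$ children in that rule. For a one-layer MGNN over these predicates, Theorem 5 gives the bound $3(n+2)$.

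*Classical techniques* underlie the remaining steps. Our one-sided induction is in the style of simulation arguments (Milner, 1971), and Corollary 6(2) is the canonical database argument of Chandra & Merlin (1977), as used by Tena Cucala et al. (2022).

## 6 CONCLUSION AND FUTURE WORK

We have proved the rule extraction theorem for MGNNs, with its original bounds, by propagating one inequality along a sequence of nested trees. The proof applies unchanged if (3) is replaced by any nonnegative, nondecreasing function of the same arguments. Our rules can contain redundant atoms, and it would be interesting to determine how large the smallest explanation of a prediction can be in terms of $k$ and $L$.

## REFERENCES

Serge Abiteboul, Richard Hull, and Victor Vianu. *Foundations of Databases*. Addison-Wesley, 1995.

Ashok K. Chandra and Philip M. Merlin. Optimal Implementation of Conjunctive Queries in Relational Data Bases. In *Proc. of STOC 1977*, pp. 77–90, 1977.

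Antti Kuusisto and Carsten Lutz. Where Modal Logic Meets Machine Learning: Graph Neural Networks. arXiv:2612.02011, 2026.

Robin Milner. An Algebraic Definition of Simulation Between Programs. In *Proc. of IJCAI 1971*, pp. 481–489, 1971.

Matthew Morris, David J. Tena Cucala, and Bernardo Cuenca Grau. Logical Expressivity and Explanations for Monotonic GNNs with Scoring Functions. In *Proc. of KR 2025*, 2025. arXiv:2508.14091.

David J. Tena Cucala and Bernardo Cuenca Grau. Bridging Max Graph Neural Networks and Datalog with Negation. In *Proc. of KR 2024*, 2024.

David Tena Cucala, Bernardo Cuenca Grau, Egor V. Kostylev, and Boris Motik. Explainable GNN-Based Models over Knowledge Graphs. In *Proc. of ICLR 2022*, 2022.

David Tena Cucala, Bernardo Cuenca Grau, Boris Motik, and Egor V. Kostylev. On the Correspondence Between Monotonic Max-Sum GNNs and Datalog. In *Proc. of KR 2023*, 2023. arXiv:2305.18015.

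David Tena Cucala, Bernardo Cuenca Grau, Boris Motik, and Egor V. Kostylev. From Monotonic Graph Neural Networks to Datalog and Back: Expressive Power and Practical Applications. *Artificial Intelligence* (AIJ).

Przemysław Andrzej Wałęga and Bernardo Cuenca Grau. Preservation Theorems for Unravelling-Invariant Classes: A Uniform Approach for Modal Logics and Graph Neural Networks. arXiv:2602.01856, 2026a.

Przemysław Andrzej Wałęga and Bernardo Cuenca Grau. Structural Preservation and the Logical Expressiveness of Graph Neural Networks. arXiv:2606.17882, 2026b.

## A PROOFS

### A.1 Proof of Theorem 5

**Theorem 5.** *Each MGNN $\mathcal M$ and each dataset $D$ satisfy $T_{\mathcal M}(D)=T_{\mathcal P_{\mathcal M}}(D)$.*

*Proof.* All rules of $\mathcal P_{\mathcal M}$ are captured, so $T_{\mathcal P_{\mathcal M}}(D)\subseteq T_{\mathcal M}(D)$. Now fix $\alpha\in T_{\mathcal M}(D)$. We find a rule of $\mathcal P_{\mathcal M}$ that derives $\alpha$ from $D$.

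**The trees.** We build trees of variables $\tau_L\subseteq\dots\subseteq\tau_0$ and an adjacency-preserving mapping $\nu$ from them to the primal graph of $D$. Write $\alpha=H\nu$, where $H$ is $Q(x)$ or $Q(x,y)$; variables $x$ and $y$ are distinct even if $x\nu=y\nu$. Accordingly, let $\tau_L$ be the single node $x$ or the single edge $xy$.

For $\ell=L,\dots,1$, we obtain $\tau_{\ell-1}$ from $\tau_\ell$ in one *round*. Consider each node $z$ of $\tau_\ell$, each colour $c$ with $N_c^D(z\nu)\neq\emptyset$, and each $1\le i\le\delta_{\ell-1}$. Choose an element of $N_c^D(z\nu)$ that maximises the $i$-th coordinate of $\lambda_D^{\ell-1}$. It has the form $(z\nu,b)$, $(b,z\nu)$, or $b$, for a constant $b$ adjacent to $z\nu$. Attach a fresh leaf $z'$ to $z$, and let $z'\nu=b$.

After this round, for all $s\in V(\tau_\ell)$, all $c$ with $N_c^D(s\nu)\ne\emptyset$, and all $i$, we have

$$\mathbf m^{\ell-1}_{D,c}(s\nu)_i=\lambda_D^{\ell-1}(t\nu)_i\quad\text{for some } t\in N_c^{\tau_{\ell-1}}(s). \tag{4}$$

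Indeed, if $s$ is a node $z$, then $t$ is $(z,z')$, $(z',z)$, or $z'$, for the leaf $z'$ chosen for $c$ and $i$. If $s$ is a pair, then it has a single $c$-neighbour $t$, and $t\nu$ is the only $c$-neighbour of $s\nu$.

**The rule.** Let $r$ be $H\leftarrow C$, where

$$C=\{Q_i(s) : s\in V(\tau_0)\text{ and }Q_i(s\nu)\in D\}.$$

Since $\nu$ preserves adjacency, each edge of $\tau_0$ carries a binary atom of $C$. If $\tau_0$ has no edges, then $x\nu$ has no adjacent constant, so it occurs in a unary fact of $D$, and hence $x$ occurs in $C$. In both cases, the primal graph of $C$ is $\tau_0$. Thus $r$ is a rule, and $C\nu\subseteq D$ gives $\alpha\in T_r(D)$.

Deleting the edge $xy$, if there is one, leaves a tree rooted at each head variable. A child is always created in a later round than its parent. Hence, a node at depth $d$ has $d\le L$, and at most $L-d$ rounds follow its creation. It gains at most $3k$ children in each of them, since $\delta_{\ell-1}\le k$ and constants have no $c_3$-neighbours. Therefore $r$ is $(3k,L)$-tree-like: $C_x$ and $C_y$ consist of the atoms on the rooted trees, and $B_{x,y}$ of the binary atoms on the deleted edge.

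**The rule is captured.** Take any dataset $E$ and substitution $\mu$ with $C\mu\subseteq E$. Since $\tau_0$ is the primal graph of $C$, substitution $\mu$ maps $\tau_0$ to the primal graph of $E$ and preserves adjacency. We show by induction on $\ell=0,\dots,L$ that

$$\lambda_D^\ell(s\nu)\le\lambda_E^\ell(s\mu)\quad\text{for all } s\in V(\tau_\ell). \tag{5}$$

For $\ell=0$, if $Q_i(s\nu)\in D$, then $Q_i(s)\in C$, and so $Q_i(s\mu)\in E$.

For $\ell\ge1$, fix $s\in V(\tau_\ell)$, a colour $c$, and a coordinate $i$. If $N_c^D(s\nu)\ne\emptyset$, then (4), the induction hypothesis for $t\in V(\tau_{\ell-1})$, and (1) give, in turn,

$$\mathbf m^{\ell-1}_{D,c}(s\nu)_i=\lambda_D^{\ell-1}(t\nu)_i\le\lambda_E^{\ell-1}(t\mu)_i\le\mathbf m^{\ell-1}_{E,c}(s\mu)_i.$$

Otherwise, the leftmost term is zero and the rightmost is nonnegative. Thus $\mathbf m^{\ell-1}_{D,c}(s\nu)\le\mathbf m^{\ell-1}_{E,c}(s\mu)$ for every $c$. Since $s\in V(\tau_{\ell-1})$, the induction hypothesis also gives $\lambda_D^{\ell-1}(s\nu)\le\lambda_E^{\ell-1}(s\mu)$. The right-hand side of (3) is nondecreasing in these arguments, so (5) follows.

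Finally, apply (5) with $\ell=L$ to the argument $x$ or $(x,y)$ of $H$. Since $H\nu\in T_{\mathcal M}(D)$ and $\mathsf{cls}$ is nondecreasing, we have $H\mu\in T_{\mathcal M}(E)$. Hence $T_{\mathcal M}$ captures $r$, so $r\in\mathcal P_{\mathcal M}$ up to renaming, and $\alpha\in T_{\mathcal P_{\mathcal M}}(D)$. □

### A.2 Proof of Corollary 6

*Proof.* For the first claim, let $Dh\subseteq E$ and $\alpha\in T_{\mathcal M}(D)$. By Theorem 5, some rule $H\leftarrow C$ of $\mathcal P_{\mathcal M}$ and some substitution $\nu$ satisfy $C\nu\subseteq D$ and $H\nu=\alpha$. The rule is constant-free, so $\nu$ followed by $h$ maps $C$ into $E$ and maps $H$ to $\alpha h$. The rule is captured, so $\alpha h\in T_{\mathcal M}(E)$.

For the second claim, the rule derives $H\iota$ from $C\iota$, so the condition is necessary. Conversely, assume $H\iota\in T_{\mathcal M}(C\iota)$, and let $C\mu\subseteq E$. Sending $z\iota$ to $z\mu$ for each variable $z$ defines a homomorphism from $C\iota$ to $E$ that takes $H\iota$ to $H\mu$. The first claim then gives $H\mu\in T_{\mathcal M}(E)$. □
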